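# EXACT MINIMAX CONSTANTS FOR HIGH-CONFIDENCE GAUSSIAN PROCESS BANDITS WITH SQUARED EXPONENTIAL KERNEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider Gaussian process bandits with the squared exponential (SE) kernel, Gaussian noise of variance $\sigma^2$, and a reward function of bounded norm in the reproducing kernel Hilbert space (RKHS). Recent lower bounds identify the minimax regret up to a factor of order $\sqrt{\ln T}$ and an unspecified constant. We remove both ambiguities for high-confidence guarantees. On every compact $\mathcal X\subset\mathbb R^d$ of positive Lebesgue measure, the smallest cumulative regret that can be guaranteed with probability $1-\delta$ is
$$(1+o(1))\,\sigma\sqrt{\frac{2}{d!}\,T\Big(\frac{\ln\tau}{\ln\ln\tau}\Big)^d\ln\frac1\delta},\qquad \tau=\frac{T}{\ln(1/\delta)},$$
as $\delta\to0$ and $\tau\to\infty$ at arbitrary relative speeds. The leading constant does not depend on the domain, the lengthscale or the norm bound. We also find the leading constant of the sample complexity, and the exact trade-off between median and high-confidence regret.

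## 1 INTRODUCTION

Gaussian process (GP) bandits model the sequential optimization of an unknown function from noisy evaluations (Srinivas et al., 2010). In the frequentist version, the function lies in a ball of a known RKHS, and the basic question is how much regret the best algorithm must incur.

For the SE kernel on $[0,1]^d$, Scarlett et al. (2017) proved a lower bound of order $\sqrt{T(\ln T)^{d/2}}$. It was recently raised to $\sqrt{T(\ln T/\ln\ln T)^d}$, by Iwazaki (2026) on the sphere, and by Anonymous (2026) and Ma & Scarlett (2026) on Euclidean domains. The theorems of Anonymous (2026) are our starting point. They concern guarantees that hold with probability $1-\delta$, and their constants depend in an unspecified way on the dimension, domain and lengthscale. The upper bound of Ma & Scarlett (2026) is larger by a factor of order $\sqrt{\ln T}$.

This paper sharpens the lower bounds and gives an algorithm that attains them, leading constant included.

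**Table 1:** Cumulative regret on $[0,1]^d$. Here $L=\ln(1/\delta)$, $\tau=T/L$ and $\ell_t=\ln t/\ln\ln t$.

| | Criterion | Bound |
|---|---|---|
| Upper bound (Ma & Scarlett, 2026) | expectation | $O\big(\sqrt{T\ell_T^d\ln T}\big)$ |
| Lower bound (Ma & Scarlett, 2026) | expectation | $\Omega\big(\sqrt{T\ell_T^d}\big)$ |
| Lower bound (Anonymous, 2026, eq. 148) | confidence $1-\delta$ | $\Omega\big(\sigma\sqrt{T\ell_\tau^dL}\big)$ |
| **This work, both directions** | confidence $1-\delta$, any $\delta\le1/3$ | $\Theta\big(\sigma\sqrt{T\ell_\tau^dL}\big)$ |
| **This work, both directions** | confidence $1-\delta$, $\delta\to0$ | $(1+o(1))\,\sigma\sqrt{2T\ell_\tau^dL/d!}$ |

**Contributions**

- **Exact Constants:** We determine the leading term of the minimax simple regret, cumulative regret and sample complexity as $\delta\to0$. For fixed $\delta$, the upper and lower regret constants differ by a factor $1+O\big(d\sqrt{\ln(2dL)/L}\big)$.
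- **A Shortlist Algorithm:** Let $D$ be the effective dimension. At negligible cost, we reduce the domain to $KD$ candidates, with $K$ bounded in terms of $d$ and $\delta$ alone. We then optimize over these candidates without a $\ln D$ penalty.
- **Exact Trade-off:** Holding the median regret to $\alpha\le1/2$ times the minimax value inflates the best high-confidence guarantee by the factor $\alpha+1/(4\alpha)$.

## 2 RELATED WORKS

**Gaussian Process Bandits.** Regret of order $\sqrt{T\gamma_T}$ up to logarithms, where $\gamma_T$ is the maximum information gain, is attained by Valko et al. (2013), Camilleri et al. (2021) and Li & Scarlett (2022). For the SE kernel, $\gamma_T$ has order $(\ln T)^{d+1}/(\ln\ln T)^d$ (Iwazaki, 2026; Janz et al., 2026), and Ma & Scarlett (2026) obtain $O(\sqrt{T\gamma_T})$. Like Janz et al. (2026), we truncate the RKHS at a polynomial degree.

**Lower Bound Developments.** Scarlett et al. (2017) and Cai & Scarlett (2021) use translated bump functions, and Anonymous (2026) builds narrower bumps from prolate spheroidal wave functions. Ma & Scarlett (2026) instead derive hard functions from a regularized D-optimal design. Our basic hard functions are an unregularized version of theirs.

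**Algorithmic Ingredients.** Several components adapt known ideas.

- An exploration bonus inversely proportional to the number of pulls appears in Simchi-Levi et al. (2022).
- Confidence levels that relax in later phases are used by Wang (2026).
- Optimistically biased estimates are due to Auer et al. (2002) and, for linear bandits, Bartlett et al. (2008).
- Implicitly normalized potentials are due to Audibert & Bubeck (2009). Kale (2014) used them to replace the logarithm of the number of experts by the logarithm of its ratio to the number of arms.
- Zhang & Kileel (2023) bound covering numbers of polynomial images. We need a bound free of the ambient dimension, and derive it from Lelong's inequality.

For finitely many arms, trade-offs between typical regret and regret tails were studied at the level of rates by Gerchinovitz & Lattimore (2016) and Simchi-Levi et al. (2023).

## 3 PROBLEM FORMULATION AND EXISTING MACHINERY

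### 3.1 Basic Problem Setup

Fix $d\ge1$, constants $\theta,B,\sigma>0$, and a compact set $\mathcal X\subset\mathbb R^d$ of positive Lebesgue measure. Let $k(x,\tilde x)=\exp(-\|x-\tilde x\|_2^2/\theta)$, and let $\mathcal H_k(\mathcal X,B)$ be the ball of radius $B$ in its RKHS. Functions in this ball are equicontinuous and bounded by $B$.

In round $t$ the learner queries $x_t\in\mathcal X$ and observes $f(x_t)+\epsilon_t$, with independent $\epsilon_t\sim\mathcal N(0,\sigma^2)$. After round $T$ it recommends a point $\hat x_T$. It may randomize, and it knows all parameters, including $T$ and $\delta$. The cumulative and simple regrets are
$$R_T=\sum_{t\le T}\big(\max f-f(x_t)\big),\qquad r_T=\max f-f(\hat x_T).$$

Let $R^*(T,\delta)$ be the infimum of all $R$ for which some algorithm has $\mathbb P_f(R_T>R)\le\delta$ for every $f\in\mathcal H_k(\mathcal X,B)$. Define $r^*(T,\delta)$ in the same way from $r_T$. Let $T^*(\epsilon,\delta)$ be the least $T$ for which $\mathbb P_f(r_T>\epsilon)\le\delta$ can be guaranteed.

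In all lemmas and proofs we take $\sigma=1$, which amounts to replacing $B$ by $B/\sigma$. The letter $C$ denotes absolute constants, which may vary between occurrences.

### 3.2 Optimal Design and Change of Measure

**Lemma 3.1** (Kiefer & Wolfowitz, 1960; Lattimore & Szepesvári, 2020, Theorem 21.1). *Suppose $\phi(S)\subset\mathbb R^D$ is compact and spans $\mathbb R^D$. There is a probability measure $\mu$ on at most $D(D+1)/2$ points of $S$ such that $\Sigma=\int\phi\phi^\top d\mu$ is invertible and $\phi(x)^\top\Sigma^{-1}\phi(x)\le D$ on $S$, with equality on the support of $\mu$.*

**Lemma 3.2** (Change of Measure). *Fix an algorithm and bounded reward functions $f,g$. Under $\mathbb P_g$, we have $\ln(d\mathbb P_f/d\mathbb P_g)=W-I$, where*
$$W=\sum_t(f-g)(x_t)\,\epsilon_t,\qquad I=\tfrac12\sum_t(f-g)(x_t)^2 .$$
*Moreover $\mathbb E_gW=0$ and $\mathbb E_gW^2=2\mathbb E_gI$. If $I\le I_0$ always and $\mathbb P_g(\mathcal A)\le e^{-v}$ with $v>I_0>0$, then $\mathbb P_f(\mathcal A)\le\exp(-(\sqrt v-\sqrt{I_0})^2)$.*

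The identities are standard. For the last claim, $\mathbb E_ge^{qW-q^2I}=1$ and Hölder's inequality give $\mathbb P_f(\mathcal A)\le e^{-v(1-1/q)+(q-1)I_0}$ for $q>1$. Take $q=\sqrt{v/I_0}$.

## 4 MAIN RESULTS: EXACT CONSTANTS ON COMPACT DOMAINS

For $\delta\in(0,1/3]$, put $L=\ln(1/\delta)$, $\tau=T/L$, and
$$\mathsf D(\tau)=\frac1{d!}\Big(\frac{\ln\tau}{\ln\ln\tau}\Big)^d,\qquad \Lambda=\Lambda(T,\delta)=\sigma\sqrt{2\,T\,\mathsf D(\tau)\,L}.$$
In the next two theorems, $o(1)$ tends to zero as $\tau\to\infty$, uniformly over $\delta\in(0,1/3]$.

**Theorem 4.1** (Simple Regret).
$$1-o(1)\ \le\ \frac{T\,r^*(T,\delta)}{\Lambda}\ \le\ 1+Cd\sqrt{\frac{\ln(2dL)}{L}}+o(1).$$

**Theorem 4.2** (Cumulative Regret).
$$1-o(1)\ \le\ \frac{R^*(T,\delta)}{\Lambda}\ \le\ 1+Cd\sqrt{\frac{\ln(2dL)}{L}}+o(1).$$
*In particular, $R^*(T,\delta)/\Lambda\to1$ whenever $\delta\to0$ and $\tau\to\infty$.*

**Corollary 4.3** (Sample Complexity). *As $\epsilon\to0$ and $\delta\to0$ at arbitrary relative speeds,*
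$$T^*(\epsilon,\delta)=(1+o(1))\,\frac{2^{d+1}}{d!}\,\frac{\sigma^2}{\epsilon^2}\Big(\frac{\ln(1/\epsilon)}{\ln\ln(1/\epsilon)}\Big)^d\ln\frac1\delta .$$

Define $R^*_\alpha(T,\delta)$ like $R^*(T,\delta)$, but admit only algorithms with $\mathbb P_f(R_T\le\alpha\Lambda)\ge1/2$ for every $f\in\mathcal H_k(\mathcal X,B)$.

**Theorem 4.4** (Median Versus High-Confidence Regret). *Fix $\alpha\in(0,1/2]$. As $\delta\to0$ and $\tau\to\infty$,*
$$R^*_\alpha(T,\delta)=\Big(\alpha+\frac1{4\alpha}+o(1)\Big)\Lambda .$$

## 5 PROOF OVERVIEW: THE SHORTLIST CONSTRUCTION

### 5.1 Reduction to Weighted Polynomials

For $N\ge1$ and multi-indices $\mathbf j\in\mathbb N_0^d$, let
$$\phi(x)=e^{-\|x\|^2/\theta}\,(x^{\mathbf j})_{|\mathbf j|\le N}\in\mathbb R^D,\qquad D=\binom{N+d}{d}.$$
Let $V_N$ be the span of the coordinates of $\phi$. Since $\mathcal X$ has positive measure, $\phi(\mathcal X)$ spans $\mathbb R^D$. Sup norms are taken over $\mathcal X$.

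**Lemma 5.1** (Two-Sided Approximation). *There is $c_1=c_1(\mathcal X,\theta)\ge1$ such that for every $N\ge1$:*

1. *Each $g\in V_N$ satisfies $\|g\|_{\mathcal H_k}\le c_1^N\sqrt{N!}\,\|g\|_\infty$.*
2. *For each $f\in\mathcal H_k(\mathcal X,B)$ there is $f_N\in V_N$ with $\|f_N\|_\infty\le B$ and $\|f-f_N\|_\infty\le Bc_1^N/\sqrt{N!}$.*

Let $N_-$ be the largest $N$ with $(2c_1)^{2N}N!\le\tau$, and $N_+$ the smallest $N$ with $(2c_1)^{-2N}N!\ge\tau$. Then
$$\|g\|_{\mathcal H_k}\le2^{-N_-}\sqrt\tau\,\|g\|_\infty\quad(g\in V_{N_-}),\qquad \|f-f_{N_+}\|_\infty\le B\,2^{-N_+}/\sqrt\tau. \tag{1}$$
By Stirling's formula, $N_\pm\sim\ln\tau/\ln\ln\tau$. Both spaces therefore have dimension $(1+o(1))\mathsf D(\tau)$. We use $V_{N_-}$ for lower bounds and $V_{N_+}$ for upper bounds.

### 5.2 The Hard Function Class

Take $\mu$ and $\Sigma$ from Lemma 3.1 with $S=\mathcal X$. For $z$ in the support of $\mu$, let $h_z(x)=\phi(z)^\top\Sigma^{-1}\phi(x)/D$. Then $h_z\in V_N$, and for all $x\in\mathcal X$,
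$$h_z(z)=1,\qquad |h_z(x)|\le1,\qquad \int h_z(x)^2\,d\mu(z)=\frac{\phi(x)^\top\Sigma^{-1}\phi(x)}{D^2}\le\frac1D. \tag{2}$$

### 5.3 Cells and Their Leaders

For the upper bound we work on a finite set $\mathcal Z\subset\mathcal X$ whose features span $\mathbb R^D$. In the rest of this section, $f\in V_N$ satisfies $|f|\le B$, and regret is measured against $\max_{\mathcal Z}f$.

A *design* $\xi$ is a finite multiset in $\mathcal Z$ for which $A_\xi=\sum_{x\in\xi}\phi(x)\phi(x)^\top$ is invertible. Write $\|v\|_\xi^2=v^\top A_\xi^{-1}v$. To *run* $\xi$ is to query its points afresh and compute the least squares estimate $\hat f\in V_N$ from those observations alone. The error $\hat f-f$ is then centered Gaussian with covariance $\phi(x)^\top A_\xi^{-1}\phi(x')$. The *leader* of a set is a maximizer of $\hat f$ over it.

Put $m=d+1$ and $K(r)=\lceil3N^d(45\sqrt m/r)^{2m}\rceil$.

**Lemma 5.2** (Cell Partition). *Let $\xi$ be a design, $s>0$ and $r\in(0,1]$. The set $\{x\in\mathcal Z:\|\phi(x)\|_\xi\le s\}$ can be partitioned, without reference to $f$, into at most $K(r)$ cells such that:*

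1. *Points $x,x'$ of the same cell satisfy $\|\phi(x)-\phi(x')\|_\xi\le rs$.*
2. *Fix $x$ in the set and $u\ge1$, and run $\xi$. With probability at least $1-e^{-u}$, the leader $x'$ of the cell of $x$ satisfies $f(x')\ge f(x)-rs\sqrt u$.*

### 5.4 Building the Shortlist

We alternate between choosing leaders and treating them as unrelated arms. The *index rule* with parameters $(K,n,u)$ runs for $n$ rounds. In each round it pulls an arm that maximizes
$$\frac{(\text{sum of the arm's observations})+\sqrt{nu/K}}{\text{number of pulls of the arm}},$$
where only the current run is counted and an unpulled arm has index $+\infty$.

**Lemma 5.3** (Index Rule). *Consider at most $K$ arms with means $\mu_i\in[-B,f^*]$, where $f^*\le B$. Let $n\ge2K$ and $u\ge1$, and fix an arm $i_0$ with $\mu_{i_0}\ge f^*-\sqrt{Ku/n}$. With probability at least $1-3e^{-u}$, the final pull counts satisfy*
$$\sum_in_i(f^*-\mu_i)\le7\sqrt{Knu}+2BK,\qquad n_{i_0}\ge\frac n{28K}.$$

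We add the pulls of each run to the design. By the first inequality, the enlarged design is cheap to run. By the second, it reduces the variance at the maximizer. Iterating gives the following.

**Lemma 5.4** (Shortlist). *Let $N\ge N_0(d,B)$, $L\ge1$, $T\ge Le^N$ and $Q=\min\{L,N\}$. There is an integer $K_1\ge D$ with*
$$K_1=O_d(N^{3d+2}),\qquad \ln(2K_1/D)\le Cd^2\ln(2dL), \tag{3}$$
*and a procedure that uses at most $T/(3Q)$ rounds and returns between one and $K_1$ points. With probability at least $1-6e^{-L}$:*

1. *The regret of the procedure is at most $C\sqrt{DTL/Q}$.*
2. *Some returned point has value at least $\max_{\mathcal Z}f-C\sqrt{DL/(QT)}$.*
3. *The values of the returned points differ by at most $K_1^2\sqrt{L/T}$.*

### 5.5 Optimizing over the Shortlist

**Lemma 5.5** (Final Phase). *Let $K\ge D$ be an integer exceeding a suitable absolute constant. Let $L\ge1$, $T\ge LK^{12}$ and $0<\lambda\le\sqrt{L/T}$. Consider at most $K$ arms whose means are linear in known features in $\mathbb R^D$ and differ by at most $K^2\sqrt{L/T}$. There is an algorithm such that, for every $u>0$, with probability at least $1-e^{-u}-4e^{-L}$, its regret over $T$ rounds is at most*
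$$\frac{\lambda DT}2+\frac u\lambda+C\sqrt{DT\ln(2K/D)}+C\sqrt{TL}.$$

Run the procedure of Lemma 5.4, then run the algorithm of Lemma 5.5 on its output with $K=K_1$, and stop at round $T$. Early stopping cannot increase regret. For large $N$ we have $e^N\ge K_1^{12}$. Using (3), $D\ge N$ and $\sqrt{L/Q}\le1+\sqrt{L/N}$, we obtain the following.

**Proposition 5.6** (Regret on $V_N$). *Let $N\ge N_0(d,B)$, $L\ge1$, $T\ge Le^N$ and $0<\lambda\le\sqrt{L/T}$. For every $u>0$, with probability at least $1-e^{-u}-10e^{-L}$, the combined algorithm has regret at most*
$$\frac{\lambda DT}2+\frac u\lambda+C\sqrt{DT}\Big(d\sqrt{\ln(2dL)}+\sqrt{L/N}\Big).$$

For $u=L$, the first two terms have minimum $\sqrt{2DTL}$ over $\lambda$. Smaller values of $\lambda$ trace the curve in Theorem 4.4.

## 6 DISCUSSION: COMPARISON AND IMPACT ON MINIMAX RATES

**Where the Logarithms Go.** The information gain exceeds $\mathsf D(T)$ by a factor of order $\ln T$, and our analysis avoids it entirely. A confidence band over the whole domain would also introduce a $\ln D$ term. We avoid this by following only the cell that contains the maximizer. Union bounds over candidates affect only negligible terms.

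**Dependence on the Dimension.** The factor $1/d!$ comes from truncating at total degree $N$. Truncating each coordinate at degree $N/d$, as a tensor-product construction does, gives $1/d^d$ instead.

**Limitations.** For fixed $\delta$ we determine the order but not the exact constant, and we prove no upper bound on expected regret. The parameters $d,\theta,B,\sigma,\mathcal X$ are held fixed. The $o(1)$ terms depend on them and decay very slowly, so the formulas are not numerical predictions for practical horizons.

## 7 CONCLUSION

To first order at high confidence, the SE bandit on a compact set of positive measure has minimax cumulative regret $\sigma\sqrt{2T\mathsf D(\tau)\ln(1/\delta)}$, and its minimax simple regret is this quantity divided by $T$. The exact constant for expected regret remains open.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system.

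## A PROOFS OF THE APPROXIMATION AND PARTITION LEMMAS

### A.1 Proof of Lemma 5.1

Let $e_{\mathbf j}(x)=\sqrt{(2/\theta)^{|\mathbf j|}/\mathbf j!}\;x^{\mathbf j}e^{-\|x\|^2/\theta}$. Expanding $e^{2\langle x,\tilde x\rangle/\theta}$ gives $k(x,\tilde x)=\sum_{\mathbf j}e_{\mathbf j}(x)e_{\mathbf j}(\tilde x)$. So the RKHS consists of the sums $\sum a_{\mathbf j}e_{\mathbf j}$ with $a\in\ell^2$, and the norm is the least $\|a\|_2$ among representations.

*Item 1.* Write $g=e^{-\|x\|^2/\theta}p$. Apply Lemma E.1 to a cube containing $\mathcal X\cup[-1,1]^d$. This gives $\sup_{[-1,1]^d}|p|\le c^N\|g\|_\infty$ for some $c=c(\mathcal X,\theta)$.

Expand $p$ in the $D$ tensor Chebyshev polynomials of total degree at most $N$. Each coefficient is at most $2^d\sup_{[-1,1]^d}|p|$ in absolute value. By the three-term recurrence, the absolute monomial coefficients of each such polynomial sum to at most $3^N$. Since $\mathbf j!\le N!$,
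$$\|g\|_{\mathcal H_k}\le2^dD\,(3c)^N\max\{1,\theta/2\}^{N/2}\sqrt{N!}\,\|g\|_\infty .$$
The claim follows because $D\le2^{N+d}$.

*Item 2.* Truncate a representation with $\|a\|_2\le B$ at degree $N$. The result $f_N$ has norm at most $B$, so $|f_N|\le B$. With $t=2\|x\|^2/\theta$, which is bounded on $\mathcal X$, Cauchy–Schwarz gives
$$|f(x)-f_N(x)|^2\le B^2\sum_{n>N}e^{-t}\frac{t^n}{n!}\le B^2\frac{t^{N+1}}{(N+1)!}.\qquad\square$$

### A.2 Proof of Lemma 5.2

Identify each point $x$ of the set with $s^{-1}A_\xi^{-1/2}\phi(x)$. These vectors form a finite subset $U$ of the unit ball of $\mathbb R^D$. The estimation error at $v\in U$ is $s\langle Z,v\rangle$, where $Z$ is a standard Gaussian vector.

**Packing.** The vectors $\phi(x)$ lie on the complex cone over the $N$-th Veronese embedding of $\mathbb{CP}^d$. This cone has dimension $m$ and degree $N^d$, and so does its image under $s^{-1}A_\xi^{-1/2}$.

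Consider points of $U$ with mutual distances exceeding $\rho\in(0,1]$. The balls of radius $\rho/2$ around them in $\mathbb C^D$ are disjoint and lie in the ball of radius $3/2$ around the origin. By Lemma E.2, there are at most $N^d(3/\rho)^{2m}$ such points.

**Partition.** Put $\rho=r/(15\sqrt m)$. Choose nested sets $U_0\subset\dots\subset U_I=U$, where $U_i$ is a maximal subset of $U$ with mutual distances exceeding $\rho2^{-i}$. Give each element of $U_{i+1}$ a nearest element of $U_i$ as its parent. This defines a forest with leaf set $U$. List the leaves in depth-first order, so that the descendants of each node are consecutive.

Let $b_i=2^{(2m+1)i}$. For each level $i$, cut the list after the descendants of every $b_i$-th node of that level. The cells are the intervals left after all cuts. Their number is at most
$$1+\sum_i|U_i|/b_i\le1+N^d(3/\rho)^{2m}\sum_i2^{-i}\le K(r).$$
Each cell has at most $b_i$ ancestors at level $i$. In particular it has a single root, and all its points are within $2\rho$ of that root. Its diameter is at most $4\rho\le r$, which proves Item 1.

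**Chaining.** Fix $v$ in a cell $\mathcal C$. The cell uses at most $b_i$ edges between levels $i-1$ and $i$, each of length at most $\rho2^{1-i}$. By Lemma E.3,
$$\mathbb E\max_{v'\in\mathcal C}\langle Z,v'-v\rangle\le\sum_{i\ge1}\rho2^{1-i}\sqrt{2\ln b_i}\le9\rho\sqrt m .$$
The maximum is $4\rho$-Lipschitz in $Z$. With probability at least $1-e^{-u}$, it is therefore at most $9\rho\sqrt m+4\rho\sqrt{2u}\le r\sqrt u$. The leader satisfies $f(x)-f(x')\le(\hat f-f)(x')-(\hat f-f)(x)$, which proves Item 2. $\square$

## B ANALYSIS OF THE ALGORITHM

### B.1 Proof of Lemma 5.3

Put $\ell=\sqrt{nu/K}$ and $y=\sqrt{Ku/n}$. Then $y\ell=u$ and $K\ell=ny=\sqrt{Knu}$. By Lemma E.3, each of the following fails with probability at most $e^{-u}$:

- For all $j$, the first $j$ noise terms of arm $i_0$ sum to at least $-\ell/2-jy$.
- All $n$ noise terms sum to at most $\sqrt{2nu}$.
- The vector of the $n$ noise terms has norm at most $\sqrt n+\sqrt{2u}$.

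Assume all three. Let $K'\le K$ be the number of arms. Let $b$ be the minimum, over all rounds, of the index of the selected arm. It is finite because $n>K'$. The selected index is always at least that of $i_0$, so
$$b\ge f^*-2y+\frac{\ell}{2n_{i_0}}. \tag{4}$$

Just before the last pull of arm $i$, its observation sum plus $\ell$ is at least $b(n_i-1)$. This also holds if $n_i=1$. Summing over the arms gives
$$b(n-K')\le\sum_i\mu_i(n_i-1)+K\ell+W',$$
where $W'$ is the total noise with the last term of each arm removed. By Cauchy–Schwarz,
$$W'\le\sqrt{2nu}+\sqrt K(\sqrt n+\sqrt{2u})\le4K\ell .$$
Combining with (4),
$$\sum_i(f^*-\mu_i)(n_i-1)+\frac{\ell(n-K')}{2n_{i_0}}\le7K\ell .$$
Both terms on the left are nonnegative. Since $f^*-\mu_i\le2B$ and $n-K'\ge n/2$, both claims follow. $\square$

### B.2 Proof of Lemma 5.4

**Parameters.** Put
$$K_0=K(1/13),\qquad r_1=\frac{D}{K_0Q},\qquad K_1=K(r_1).$$
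From $N^d/d!\le D\le(2N)^d$ we get $13D\le K_0\le K_1$ and $\ln(K_0/D)\le Cd\ln(2d)$. Together with $Q\le N$ and $Q\le L$, this gives (3).

Let $n_j=2K_0^2\,4^j$ and $s_j=13\sqrt{K_0/n_j}$. Let $J$ be the largest index with $n_J\le DT/(10K_0Q)$, which exists for large $N$. Put $u_j=L+J-j$. By maximality of $J$,
$$s_J\le83K_0\sqrt{Q/(DT)}. \tag{5}$$

**Procedure.** Apply Lemma 3.1 on $\mathcal Z$, and let $\xi_0$ contain $\lceil n_0\mu(x)/2\rceil$ copies of each support point $x$. Given $\xi_j$, write $S_j=\{x\in\mathcal Z:\|\phi(x)\|_{\xi_j}\le s_j\}$. For $j=0,\dots,J-1$:

1. Partition $S_j$ by Lemma 5.2 with $r=1/13$. Run $\xi_j$ and take the leader of each cell.
2. Apply the index rule to the leaders, with parameters $(K_0,n_j,u_j)$.
3. Form $\xi_{j+1}$ by adding the $n_j$ points queried in step 2 to $\xi_j$.

Next partition $S_J$ with $r=r_1$, run $\xi_J$, and take the leaders. Finally run $\xi_J$ once more. Return those leaders whose new estimates are within $2\omega$ of the largest among them, where $\omega=s_J\sqrt{2(L+\ln K_1)}$.

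We have $|\xi_0|\le K_0^2+D^2\le n_0$. Also $\|\phi(x)\|_{\xi_0}^2\le2D/n_0$ on $\mathcal Z$, so $S_0=\mathcal Z$. A point that occurs $n$ times in $\xi$ satisfies $\|\phi(x)\|_\xi^2\le1/n$. Hence $S_{j+1}$ contains the most pulled leader of stage $j$ and is never empty. By induction $|\xi_j|\le n_j$, so the procedure uses at most $2\sum_{j\le J}n_j\le T/(3Q)$ rounds.

**The maximizer is retained.** Fix a maximizer $x^*$ of $f$ on $\mathcal Z$. Condition on the history before stage $j$, and suppose $x^*\in S_j$. Except with probability $e^{-u_j}$, the leader $x'$ of its cell satisfies
$$f(x')\ge f(x^*)-\sqrt{K_0u_j/n_j}.$$
This leader is determined before step 2, so Lemma 5.3 applies with $f^*=f(x^*)$ and $i_0=x'$. When its conclusions hold, $A_{\xi_{j+1}}\succeq A_{\xi_j}$ gives
$$\|\phi(x^*)\|_{\xi_{j+1}}\le\|\phi(x^*)-\phi(x')\|_{\xi_j}+\|\phi(x')\|_{\xi_{j+1}}\le(1+\sqrt{28})\sqrt{K_0/n_j}\le s_{j+1}.$$
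So, except with probability $\sum_{j<J}4e^{-u_j}\le3e^{-L}$, we have $x^*\in S_J$ and every index run obeys Lemma 5.3. Assume this from now on.

**Item 1.** The points of $\xi_0$ are queried $J+2$ times. The points of the $j$-th index run are queried $J-j+2$ times. The total regret is therefore at most
$$2B(J+2)n_0+\sum_{j<J}(J-j+2)\big(7\sqrt{K_0n_ju_j}+2BK_0\big)\le C\sqrt{K_0n_JL}+CB(J+2)^2K_0^2 .$$
The first term is at most $C\sqrt{DTL/Q}$. Since $J,N\le\ln T$, the second is at most $\sqrt T$ for large $N$.

**Items 2 and 3.** Except with probability $e^{-L}$, the final leader of the cell of $x^*$ has gap at most $r_1s_J\sqrt L$. By (5), this is at most $83\sqrt{DL/(QT)}$.

Except with probability $2e^{-L}$, the last run estimates every leader to within $\omega$. In that case the best leader is returned, and every returned value is within $4\omega$ of it. By (5), $Q\le D$ and $K_0\le K_1$, we have $4\omega\le K_1^2\sqrt{L/T}$ for large $N$. $\square$

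### B.3 Proof of Lemma 5.5

**The potential.** Put $H=1+\ln(1+K/D)$ and $\eta=\sqrt{H/(DT)}$. We use the potential dual to the Bose–Einstein entropy. For $t<0$ and vectors $G$ indexed by the arms, define
$$\psi(t)=-\frac{\ln(1-e^{\eta t})}{\eta D},\qquad \Psi(G)=\min_{b>\max_iG_i}\Big\{b+\sum_i\psi(G_i-b)\Big\}.$$
The objective is strictly convex and diverges at both ends of its range. At its minimizer $b$, the numbers
$$p_i(G)=\psi'(G_i-b)=\frac1{D(e^{\eta(b-G_i)}-1)}$$
form a probability vector. This vector is unchanged if a constant is added to all $G_i$.

Clearly $\Psi(G)\ge\max_iG_i$. The choice $b=\eta^{-1}\ln(1+K/D)$ shows that $\Psi(0)\le H/\eta$.

We claim that whenever $\|g\|_\infty\le1/(8\eta D)$, with $p=p(G)$,
$$\Psi(G+g)\le\Psi(G)+\langle p,g\rangle+\tfrac32\eta\sum_i(p_i+Dp_i^2)g_i^2. \tag{6}$$
Indeed, $p_i\le1$ implies $\eta(b-G_i)\ge\ln(1+1/D)\ge1/(2D)$. So $\eta t\le-3/(8D)$ for all $t$ between $G_i-b$ and $G_i+g_i-b$. Direct computation gives
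$$\psi''=\eta\psi'(1+D\psi')=\frac{\eta}{4D\sinh^2(\eta t/2)}.$$
On that segment, $|(\ln\psi'')'|=\eta\coth(\eta|t|/2)\le\eta+2/|t|\le7\eta D$. Hence $\psi''\le e\,\eta(p_i+Dp_i^2)$ there. Keeping the same $b$ and applying Taylor's theorem proves (6).

**The algorithm.** Let $M=\lceil LK^8\rceil$ and $n=\lceil T/M\rceil$. Then $n\ge K^3$ and $T\le Mn\le(1+1/K)T$. Let $\phi_i$ and $\mu_i$ be the feature and mean of arm $i$. Start from $G=0$, and in each of $M$ batches do the following.

1. Set $p=p(G)$, and pull arm $i$ exactly $n_i=\lceil n(p_i+K^{-3})\rceil$ times.
2. Compute least squares estimates $\hat\mu_i$ from this batch. Their variances are $v_i/n$, where $v_i=n\,\phi_i^\top(\sum_jn_j\phi_j\phi_j^\top)^{+}\phi_i$ and $+$ denotes the pseudoinverse.
3. Add $n\hat\mu_i+\lambda nv_i/2$ to $G_i$.

The batches contain at least $T$ rounds, so it suffices to bound their total regret. The leverages $n_iv_i/n$ are at most $1$ and sum to at most $D$. Therefore
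$$v_i\le K^3,\qquad\sum_ip_iv_i\le D,\qquad\sum_i(p_i+Dp_i^2)v_i\le2D. \tag{7}$$

Let $i^*$ be a best arm, with mean $\mu^*$. For the analysis, subtract $n\mu^*$ from every increment, which does not affect $p$. The increments become
$$g_i=\sqrt{nv_i}\,z_i+a_i,\qquad a_i=n(\mu_i-\mu^*)+\lambda nv_i/2,$$
where each $z_i$ is standard Gaussian given the past. The hypotheses give $|a_i|\le nK^3\sqrt{L/T}\le\sqrt n$.

**Four events.** Below, $\sum_{\rm b}$ denotes a sum over batches.

(a) Except with probability $2e^{-L}$, in all batches every $|z_i|$ is at most $\sqrt{2(L+\ln(KM))}$. For large $K$ this is at most $\sqrt{KL}$, so $|g_i|\le2K^2\sqrt{nL}$. Using $HD\le2K$ and $n\le2T/M$, we get $\eta D|g_i|\le4K^{-3/2}\le1/8$. Thus (6) applies in every batch.

(b) Let $X=\sum_i(p_i+Dp_i^2)v_iz_i^2$. By (7) and convexity,
$$\mathbb E[e^{X/(8D)}\mid\text{past}]\le\mathbb Ee^{z_1^2/4}=\sqrt2 .$$
Except with probability $e^{-L}$, it follows that $\sum_{\rm b}X\le8D(M\ln\sqrt2+L)\le11DM$. The quadratic term in (6) is at most $3\eta n(X+2D)$, so these terms total at most $39\eta DMn$.

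(c) Given the past, $n\langle p,\hat\mu-\mu\rangle$ is centered Gaussian. By the Gauss–Markov theorem, its variance is at most that obtained from the per-arm sample means, namely $n^2\sum_ip_i^2/n_i\le n$. Except with probability $e^{-L}$, these terms total at most $\sqrt{2MnL}$.

(d) Given the past, $g_{i^*}\sim\mathcal N(\lambda nv_{i^*}/2,\,nv_{i^*})$, so $e^{-\lambda g_{i^*}}$ has conditional mean $1$. Except with probability $e^{-u}$, we have $\sum_{\rm b}g_{i^*}\ge-u/\lambda$.

**Conclusion.** On these events, sum (6) over the batches and use $\Psi(\sum_{\rm b}g)\ge\sum_{\rm b}g_{i^*}$ and (7). This gives
$$\sum_{\rm b}\sum_inp_i(\mu^*-\mu_i)\le\frac{\lambda DMn}2+\frac u\lambda+\frac H\eta+39\eta DMn+\sqrt{2MnL}.$$
Since $n_i\le np_i+2nK^{-3}$, the additional pulls cost at most $2Mn\sqrt{L/T}\le4\sqrt{TL}$. Finally, $\lambda D(Mn-T)\le\lambda T\le\sqrt{TL}$ and $H\le C\ln(2K/D)$. The stated bound follows. $\square$

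## C PROOFS OF THEOREMS 4.1 AND 4.2 AND COROLLARY 4.3

### C.1 Lower Bounds

Fix $\kappa\in(0,1)$ and an algorithm. Use the functions in (2) with $N=N_-$, and put $\Delta=(1-\kappa)\sqrt{2D/\tau}$. By (1), $\|\Delta h_z\|_{\mathcal H_k}\le2^{-N}\sqrt{2D}\le B$ for large $\tau$.

Draw $z\sim\mu$. Let $P$ be the joint law of $z$ and the history when the reward function is $\Delta h_z$. Let $P_0$ be the joint law when it is zero. Under $P_0$, $z$ is independent of the history, so Lemma 3.2 and (2) give
$$\mathrm{KL}(P_0\|P)\le\frac{T\Delta^2}{2D}=(1-\kappa)^2L .$$

For simple regret let $\mathcal A=\{h_z(\hat x_T)<\kappa\}$. For cumulative regret let $\mathcal A=\{T^{-1}\sum_th_z(x_t)<\kappa\}$. In both cases, (2) with the inequalities of Jensen and Markov gives $P_0(\mathcal A)\ge1-1/(\kappa^2D)$.

Suppose $P(\mathcal A)\le\delta$. Writing $H_2$ for the binary entropy, data processing gives
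$$(1-\kappa)^2L\ge P_0(\mathcal A)L-H_2(P_0(\mathcal A))=(1-o(1))L,$$
where we used $L\ge1$. This is false for large $\tau$.

Hence for some $z$, the event $\mathcal A$ has probability greater than $\delta$ under $\Delta h_z$. On $\mathcal A$ we have $r_T>(1-\kappa)\Delta$, respectively $R_T>(1-\kappa)\Delta T$. Since $D\sim\mathsf D(\tau)$ and $\kappa$ is arbitrary, both lower bounds follow. $\square$

### C.2 Upper Bound in Theorem 4.2

Take $N=N_+$ and $\zeta=B2^{-N}/\sqrt\tau$. By equicontinuity, there is a finite $\mathcal Z\subset\mathcal X$ with spanning features such that $\max_{\mathcal Z}f\ge\max_{\mathcal X}f-\zeta$ for all $f\in\mathcal H_k(\mathcal X,B)$.

Run the algorithm of Proposition 5.6 with confidence parameter
$$L'=(1+1/N)^2L+\ln11$$
and with $\lambda=\sqrt{2L'/(DT)}$. Its hypotheses hold for large $\tau$, because $L'\le CL$ and $\ln\tau\sim N\ln N$.

Let $\mathcal A$ be the event that the query sequence, scored by $f_N$ on $\mathcal Z$, violates the bound of the proposition with $u=L'$. Then
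$$\mathbb P_{f_N}(\mathcal A)\le11e^{-L'}=e^{-(1+1/N)^2L}.$$
By (1), Lemma 3.2 applies to $f$ and $f_N$ with $I_0=T\zeta^2/2$, which is at most $L/N^2$ for large $\tau$. Hence $\mathbb P_f(\mathcal A)\le\delta$.

Outside $\mathcal A$, the true regret satisfies
$$R_T\le\sqrt{2DTL'}+C\sqrt{DT}\Big(d\sqrt{\ln(2dL)}+\sqrt{L/N}\Big)+3T\zeta .$$
Now use $\sqrt{L'}\le(1+1/N)\sqrt L+2$, $T\zeta=B2^{-N}\sqrt{TL}$ and $D\sim\mathsf D(\tau)$. Dividing by $\Lambda$ gives the claim. $\square$

### C.3 Upper Bound in Theorem 4.1

Let $N=N_+$ and $T'=T-\lceil T/\sqrt N\rceil$. Run the algorithm of Appendix C.2 with parameters $(T',\delta/2)$. Let $\nu$ be the empirical distribution of its queries in the final phase. By Lemma 5.4, this phase lasts at least $(1-1/(3L)-o(1))T$ rounds, and $\nu$ has $O_d(N^{3d+2})$ support points.

We have $\Lambda(T',\delta/2)\le(1+1/L+o(1))\Lambda$. So with probability at least $1-\delta/2$,
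$$\max f-\int f\,d\nu\le\Big(1+Cd\sqrt{\ln(2dL)/L}+o(1)\Big)\frac\Lambda T .$$

It remains to find a point whose value is almost $\int f\,d\nu$. Split the support of $\nu$ into two nearly equal halves, and condition $\nu$ on each. Query $n$ independent points from each conditional law, and replace $\nu$ by the law with the larger average observation. After at most $q=O(\ln N)$ such steps one point remains, and we recommend it. The choice $n=\lfloor T/(2q\sqrt N)\rfloor$ fits in the remaining budget.

The observations are sub-Gaussian with variance proxy $1+B^2$. One of the two conditional means is at least the current mean. Hence, except with probability $\delta/(2q)$, a step lowers the mean by at most $2\sqrt{(1+B^2)(L+\ln 2q)/n}$. The total loss is
$$O\big(N^{1/4}(\ln N)^2\sqrt{L/T}\big)=o(\Lambda/T).\qquad\square$$

### C.4 Proof of Corollary 4.3

Let $T_0$ be the claimed leading term, and let $T=\lceil cT_0\rceil$ for fixed $c>0$. Then $\ln\tau\sim2\ln(1/\epsilon)$, so $\Lambda/T\sim\epsilon/\sqrt c$. By Theorem 4.1, $T$ rounds eventually suffice if $c>1$ and do not suffice if $c<1$. Additional rounds can always be ignored, so the result follows. $\square$

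## D PROOF OF THEOREM 4.4

**Upper bound.** Fix $\alpha'\in(0,\alpha)$, and repeat Appendix C.2 with $\lambda=2\alpha'\Lambda/(DT)$. Since $L\to\infty$, the choice $u=L'$ gives
$$R_T\le\big(\alpha'+1/(4\alpha')+o(1)\big)\Lambda$$
with probability at least $1-\delta$.

Now take $u=\kappa L$ with a small fixed $\kappa>0$. The bound becomes $(\alpha'+\kappa/(4\alpha')+o(1))\Lambda\le\alpha\Lambda$. Under $f_N$ it fails with probability at most $11e^{-\kappa L}$. Since $I_0=o(L)$, Lemma 3.2 shows that the failure probability under $f$ also tends to zero. The algorithm is therefore admissible. Let $\alpha'\uparrow\alpha$.

**Lower bound.** Fix $\beta$. Suppose that, along a sequence with $\delta\to0$ and $\tau\to\infty$, admissible algorithms satisfy $\mathbb P_f(R_T>\beta\Lambda)\le\delta$ for all $f\in\mathcal H_k(\mathcal X,B)$. Theorem 4.2 gives $\beta\ge1\ge2\alpha$. We must show that $4\alpha(\beta-\alpha)\ge1$. Put $\bar\epsilon=\Lambda/T$, and fix $\kappa\le1/4$ with $1/\kappa$ a positive integer.

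*The base function.* For $x_0\in\mathcal X$, let
$$q(x)=\big(1-\|x-x_0\|^2/\operatorname{diam}(\mathcal X)^2\big)^j,$$
which lies in $[0,1]$ on $\mathcal X$. Fix $j$ so large that, for every $x\in\mathcal X$, the average of $q(x)$ over uniform $x_0\in\mathcal X$ is at most $\kappa^2/2$. Construct $\mu$ and $h_z$ with $N=N_--2j$, so that still $D\sim\mathsf D(\tau)$. By averaging, we can choose $x_0$ with $\int q\,d\mu\le\kappa^2/2$.

Let $f_0=(\beta-\alpha)\bar\epsilon\,k(\cdot,x_0)\,q$. Expanding in the functions $e_{\mathbf j}(\cdot-x_0)$ shows that $\|f_0\|_{\mathcal H_k}=O(\bar\epsilon)=o(1)$. Let $R^0$ be the regret of the query sequence when scored by $f_0$. Since $\max f_0=(\beta-\alpha)\bar\epsilon$,
$$R^0\ge(\beta-\alpha)\bar\epsilon\sum_t(1-q(x_t))^2. \tag{8}$$
By admissibility and the pigeonhole principle, there is $a\in[0,\alpha]$ such that $\mathcal E=\{a\le R^0/\Lambda\le a+\kappa\}$ has probability at least $\kappa/2$ under $f_0$.

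*The alternatives.* Put
$$\Delta=\frac{2\beta-\alpha-a}{1-3\kappa},\qquad f_z=f_0+\Delta\bar\epsilon\,(1-q)h_z .$$
Since $(1-q)h_z\in V_{N_-}$, (1) shows that $f_z\in\mathcal H_k(\mathcal X,B)$ eventually. Let $P$ and $P_0$ be the joint laws of $z\sim\mu$ and the history under $f_z$ and $f_0$. Define
$$\mathcal A=\mathcal E\cap\Big\{q(z)\le\kappa,\ \ T^{-1}\sum_t|h_z(x_t)|\le\kappa\Big\}.$$
For each history, the second event has $\mu$-measure at least $1-\kappa/2-1/(\kappa^2D)$, which is eventually at least $1-\kappa$. So
$$P_0(\mathcal A)\ge(1-\kappa)P_0(\mathcal E)\ge\kappa/4 .$$
On $\mathcal A$, comparison with the point $z$ shows that the regret for $f_z$ satisfies
$$R_T/\Lambda\ge\Delta(1-\kappa)-(\beta-\alpha-a)-\Delta\kappa>\beta .$$
Hence $P(\mathcal A)\le\delta$.

*Change of measure.* Let $W$ and $I$ be as in Lemma 3.2 for $f_z$ and $f_0$. Jensen's inequality gives
$$-L\ge\ln P(\mathcal A)\ge\ln P_0(\mathcal A)+\mathbb E_0[W-I\mid\mathcal A].$$
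By (2), $\mathbb E_0W^2\le\Delta^2\bar\epsilon^2T/D=O(L)$. So $|\mathbb E_0[W\mid\mathcal A]|=O(\sqrt{L/\kappa})=o(L)$.

To bound $I$, integrate over $z$ first, and use (2), (8) and $\bar\epsilon\Lambda=2\mathsf D(\tau)L$:
$$\mathbb E_0[I\mid\mathcal A]\le\frac{\mathbb E_0[I\mid\mathcal E]}{1-\kappa}\le(1+o(1))\frac{\Delta^2(a+\kappa)}{(1-\kappa)(\beta-\alpha)}\,L .$$
Because $\beta\ge2\alpha$, the function $a\mapsto a(2\beta-\alpha-a)^2$ increases on $[0,\alpha]$. Dividing by $L$ and passing to the limit gives
$$1\le\frac{4\alpha(\beta-\alpha)^2+4\beta^2\kappa}{(1-\kappa)(1-3\kappa)^2(\beta-\alpha)} .$$
Letting $\kappa\to0$ yields $4\alpha(\beta-\alpha)\ge1$. $\square$

## E HELPER MATHEMATICAL LEMMAS

**Lemma E.1** (Remez Inequality; Brudnyi & Ganzburg, 1973). *Let $\Omega\subset\mathbb R^d$ be a convex body and $E\subset\Omega$ a measurable set of positive volume. Every real polynomial $p$ of total degree at most $N$ satisfies*
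$$\sup_\Omega|p|\le\big(4d\operatorname{vol}(\Omega)/\operatorname{vol}(E)\big)^N\sup_E|p|.$$

**Lemma E.2** (Degree Formula and Lelong's Inequality; Chirka, 1989, Chapter 3). *Let $\mathcal V\subset\mathbb C^D$ be the cone over an irreducible projective variety of dimension $m-1$ and degree $g$. Let $\omega_m=\pi^m/m!$, and measure volume by $2m$-dimensional Hausdorff measure.*

1. *The part of $\mathcal V$ within distance $R$ of the origin has volume $g\,\omega_mR^{2m}$.*
2. *The part of $\mathcal V$ within distance $\rho$ of any point of $\mathcal V$ has volume at least $\omega_m\rho^{2m}$.*

**Lemma E.3** (Gaussian Inequalities).

1. *The maximum of $b$ centered Gaussian variables with variances at most $s^2$ has mean at most $s\sqrt{2\ln b}$.*
2. *An $s$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $s\sqrt{2u}$ with probability at most $e^{-u}$.*
3. *For a standard Gaussian random walk $(S_j)$ and $a,y>0$, we have $\mathbb P(\exists j:S_j\le-a-jy)\le e^{-2ay}$.*

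Items 1 and 2 are in Boucheron et al. (2013, Section 2.5 and Theorem 5.6). Item 3 is Ville's inequality for the martingale $\exp(-2yS_j-2y^2j)$.
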